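# On the logarithmic cost of a stiff eigenvalue cluster for the modified Polak–Ribière–Polyak method with the standard Armijo line search

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhou proved that the modified Polak–Ribière–Polyak method with the standard Armijo line search converges R-linearly, but their rate is no better than that of steepest descent. We show that ill-conditioning costs only a logarithmic factor when it comes from one sufficiently tight cluster of large eigenvalues, as for quadratic penalties with nearly orthonormal constraints. Let $\rho$, $\delta$ and $\tau$ be the backtracking factor, the Armijo constant and the scale of the trial step. Let $K$ be the size of the cluster, and let $L\le K$ dominate the remaining curvature and $1/\tau$. If $\rho(1-\delta)>1/2$, then the $O(\log(2K/L))$ iterations after a restart achieve a fixed fraction of the decrease guaranteed by a gradient step preconditioned for the cluster. This holds in every dimension and without convexity. In two variables, restarts are unnecessary if $\rho(1-\delta)>1/4$. Near a minimizer with large condition number $\kappa$ and smallest Hessian eigenvalue at least $1/\tau$, each digit of accuracy then costs $O(\log\kappa)$ iterations. The constant $1/4$ cannot be lowered, and the local result without restarts fails in three variables.

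*Subject class:* 90C30, 65K05

*Keywords:* conjugate gradients; PRP method; Armijo line search; penalty function; iteration complexity

## Contents

1. Introduction
2. Convergence properties with restarts
3. Convergence properties without restarts
4. Examples of slow convergence
5. Conclusions

## 1 Introduction

We are concerned with the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

for a continuously differentiable $f$ with gradient $g$. Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The modified Polak–Ribière–Polyak (MPRP) method of Zhang, Zhou and Li [12] takes $x_{k+1}=x_k+\alpha_kd_k$, where $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{\|g_k\|^2}\,d_k-\frac{g_{k+1}^Td_k}{\|g_k\|^2}\,y_k. \tag{2}$$

Whatever the step sizes, $g_k^Td_k=-\|g_k\|^2$. A *restart* replaces $d_k$ by $-g_k$. Following Li and Zhou [9], we fix $\rho,\delta\in(0,1)$ and $\tau>0$, and let $\alpha_k$ be the largest of the numbers $\tau\rho^j\|g_k\|^2/\|d_k\|^2$, $j=0,1,2,\ldots$, for which

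$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k. \tag{3}$$

Li and Zhou showed that $g_k\to0$ if the level set is bounded and the gradient is Lipschitz continuous. They also obtained R-linear convergence at a minimizer with positive definite Hessian. If $\kappa$ is the condition number there, their contraction factor is at best $1-O(1/\kappa)$. This leaves open whether the direction (2) gains anything over $-g_k$ under so crude a search.

Faster rates for conjugate gradient methods usually rest on accurate steps. Lenard [7] obtained $n$-step quadratic convergence of restarted methods under restrictions on the line search errors. Li and Tian [8] obtained it for the restarted MPRP method when the first trial step approximates the exact one. For general smooth strongly convex functions, the bounds of Das Gupta et al. [3] are polynomial in $\kappa$ even with exact searches. Karimi and Vavasis [4] reach the order $\sqrt\kappa$ by incorporating accelerated gradient steps.

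We study the classical source of ill-conditioning, a penalty term. The model is

$$f(x)=F(x)+\tfrac K2\|Bx-b\|^2, \tag{4}$$

where $F$ has a Lipschitz gradient and $K$ is large. Linear conjugate gradients cope well with outlying eigenvalues [1]. The closest earlier result is due to Luenberger [10]. He showed that conjugate gradients with exact searches, restarted after one step more than the number of constraints, have an asymptotic rate that does not deteriorate with the penalty parameter. Kelner et al. [5] obtained polylogarithmic dependence on $\kappa$ for strongly convex functions that separate over orthogonal subspaces, using step size schedules built from known spectral bounds. Both works allow more general large eigenvalues than we do. In our results the direction formula is unchanged, the search is (3), and the steps do not approach the exact ones.

Section 2 shows that, for $\rho(1-\delta)>1/2$ and $B$ with nearly orthonormal rows, the restarted MPRP method has a global complexity that is logarithmic in $K$, even for non-convex $F$. Section 3 treats the unrestarted method of [9] in two variables when $\rho(1-\delta)>1/4$. To our knowledge these are the first rates for (2)–(3) that improve on steepest descent. Section 4 shows that $1/4$ is the best constant, and that the local result of Section 3 does not extend to three variables.

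## 2 Convergence properties with restarts

Put
$$\omega_-=2\rho(1-\delta),\qquad \omega_+=2(1-\delta).$$
On a strictly convex quadratic, (3) accepts exactly the steps that are at most $\omega_+$ times the exact step. After backtracking, the ratio of $\alpha_k$ to the exact step therefore lies in $(\omega_-,\omega_+]$. The condition $\rho(1-\delta)>1/2$ says that such a step always overshoots.

In Sections 2 and 3, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $\rho$ and $\delta$. If a stationary point is reached, we continue the sequence as a constant.

**Assumption 1.** *There are an orthogonal projector $P$ and numbers $K\ge L\ge1/\tau$ and $t>0$ such that*

$$\|g(x)-g(x')-KP(x-x')\|_*\le t\|x-x'\|_H \tag{5}$$

*on a convex set containing all iterates and trial points. Here $H=KP+L(I-P)$, $\|x\|_H^2=x^THx$ and $\|g\|_*^2=g^TH^{-1}g$.*

For twice continuously differentiable $f$, (5) holds if $\|H^{-1/2}(\nabla^2f-KP)H^{-1/2}\|\le t$. For small $t$, the preconditioned step $-H^{-1}g$ then decreases $f$ by at least a fixed multiple of $\|g\|_*^2$. The MPRP method has no access to $P$, $K$ or $L$.

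Dividing $f$ by $K$ and multiplying $\tau$ by $K$ does not change the iterates. In the proofs of Lemma 2 and Theorems 3 and 6 we therefore take $K=1$ and $L=\ell\in(0,1]$, so that $\tau\ell\ge1$. We often omit the index $k$ and write a superscript $+$ for $k+1$. Let

$$G=\|g\|^2,\quad e=-d/G,\quad \eta=\alpha G,\quad u=Pg,\quad h=g-u,\quad w=Pe,\quad p=e-w.$$

Then $\|e\|_H^2=\ell\|p\|^2+\|w\|^2$ and $\|g\|_*^2=\|h\|^2/\ell+\|u\|^2$. The method becomes

$$g^Te=1,\qquad x^+=x-\eta e,\qquad G^+e^+=g^++(y^Tg^+)e-(e^Tg^+)y. \tag{6}$$

The trial values of $\eta$ are $\tau\rho^j/\|e\|^2$, and (3) reads $f(x^+)\le f(x)-\delta\eta$. By (5),

$$y=-\eta(w+\xi),\qquad \|\xi\|_*\le t\|e\|_H. \tag{7}$$

Note that $\|\xi\|\le\|\xi\|_*$ and $\|(I-P)\xi\|\le\sqrt\ell\,\|\xi\|_*$.

**Lemma 2.** *Let Assumption 1 hold with $K=1$ and $t\le1/4$, and let $\omega_->1/2$.*

1. *Every step satisfies $\eta\ge1/(4\|e\|_H^2)$.*
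2. *If $\ell\|p\|^2\le\|w\|^2$, then $\eta\|w\|^2\le\omega_+/(1-2t)$. If the first trial is also rejected, then $\eta\|w\|^2\ge\omega_-/(1+2t)$.*

**Proof:** Integrating (5) gives, for every trial value $\eta'$,

$$\big|f(x-\eta'e)-f(x)+\eta'-\tfrac12\eta'^2\|w\|^2\big|\le\tfrac t2\eta'^2\|e\|_H^2.$$

The accepted value therefore satisfies $\eta(\|w\|^2-t\|e\|_H^2)\le\omega_+$. If $\eta/\rho$ was rejected, then $\eta(\|w\|^2+t\|e\|_H^2)>\omega_-$. If the first trial was accepted, then $\eta=\tau/\|e\|^2\ge1/\|e\|_H^2$. Both claims follow. ∎

The main result compares the iterations after a restart with one preconditioned step.

**Theorem 3.** *Let $\rho(1-\delta)>1/2$. There are $t_0\in(0,1/4]$ and $C>0$, depending only on $\rho$ and $\delta$, with the following property. If Assumption 1 holds with $t\le t_0$, $d_0=-g_0$ and $N\ge C\log(2K/L)$, then*

$$f(x_0)-f(x_N)\ge\frac{\delta}{256}\,\|g_0\|_*^2. \tag{8}$$

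**Proof:** Put $\theta_0=(\omega_--1)/2>0$. We take $t$ small in terms of $\rho$ and $\delta$ whenever needed.

Suppose that (8) fails. Then $\sum_{k<N}\eta_k<\|g_0\|_*^2/256$. Since $\|e_0\|_H^2\le1/G_0$, Lemma 2 gives $G_0\le4\eta_0<\|g_0\|_*^2/64$. Hence $h_0\ne0$ and $\|g_0\|_*^2\le2\|h_0\|^2/\ell$. Replacing $f(x)$ by $f(sx)/s^2$ preserves (5) and rescales the iterates, so we may assume that $\|h_0\|=1$. Then

$$\sum_{k<N}\eta_k<\frac1{128\ell},\qquad G_0<\frac1{32\ell}. \tag{9}$$

Define
$$z=h^Tp=1-u^Tw,\qquad q=G\|w\|^2.$$
We prove by induction, for $0\le k\le N$, that there are numbers $\nu_k>0$ with

$$\|h_k-h_0\|\le t,\qquad \|p_k-\nu_kh_0\|\le4t\nu_k,\qquad q_k+z_k\le1+C_1t. \tag{10}$$

The constant $C_1$ is fixed in Step 3. For $k=0$, take $\nu_0=1/G_0$ and observe that $q_0+z_0=1$. Assume (10) up to an index $k<N$.

*Step 1: the step overshoots.* From (10), $|z-\nu|\le6t\nu$. If $C_1t\le0.1$ and $t$ is small, it follows that

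$$0<z\le1.1,\qquad q\le1.1,\qquad \|p\|\le2,\qquad \|w\|^2\le2. \tag{11}$$

If the first trial were accepted, then $\eta\ge\tau/6\ge1/(6\ell)$, contrary to (9). If $\|w\|^2<4\ell$, then Lemma 2 would give $\eta>1/(32\ell)$, again contrary to (9). Hence

$$\|w\|^2\ge4\ell\ge\ell\|p\|^2. \tag{12}$$

By Lemma 2, the numbers $\omega=\eta\|w\|^2$ and $\theta=\omega-1$ satisfy $\theta_0\le\theta\le1.2$.

*Step 2: one iteration in scaled variables.* The error terms in this step use only (11) and (12), so they do not depend on $C_1$. Let $\hat w=w/\|w\|$ and write

$$\|w\|u=(1-z)\hat w+v,\qquad v\perp\hat w.$$

Then $(1-z)^2+\|v\|^2\le q$. By (7) and (12),

$$\|w\|y=-\omega\hat w+O(t),\qquad e^Tg^+=1+e^Ty=-\theta+O(t).$$

Put $\Gamma=\|w\|^2G^+$. Expanding $g^+=g+y$ gives

$$\begin{aligned}
\|w\|u^+&=v-(z+\theta)\hat w+O(t),\\
\Gamma&=(z+\theta)^2+q-(1-z)^2+O(t),\\
\|w\|^2y^Tg^+&=\omega(z+\theta)+O(t).
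\end{aligned} \tag{13}$$

In particular $\theta_0^2/2\le\Gamma\le7$. The number $r=y^Tg^+/G^+$ is positive, and

$$r-1=\frac{\theta(1-z)-(q+z-1)+O(t)}{\Gamma}. \tag{14}$$

Apply $P$ to the last equation of (6) and multiply by $\|w\|$. The coefficient of $\hat w$ on the right is $-(z+\theta)+\omega(z+\theta)-\theta\omega=-\theta(1-z)$. Thus

$$\tilde w:=\frac{\Gamma w^+}{\|w\|}=v-\theta(1-z)\hat w+O(t). \tag{15}$$

Now $\Gamma q^+=\|\tilde w\|^2$ and $\Gamma(1-z^+)=\|w\|\,\tilde w^Tu^+$. Subtracting, and using (13) and (15),

$$q^++z^+-1=\frac{\theta\omega z(z-1)}{\Gamma}+O(t). \tag{16}$$

*Step 3: completion of the induction.* Let $C_2t$ bound the error term in (16), and fix $C_1=3C_2$. If $z\le1$, then (16) gives the third inequality of (10) at $k+1$. If $z>1$, then

$$\frac{\theta\omega z}{(z+\theta)^2}\le\frac{\theta z}{z+\theta}<0.6,$$

so $\theta\omega z/\Gamma\le2/3$ by (13). Also $z-1\le q+z-1\le C_1t$. The right side of (16) is thus at most $\frac23C_1t+C_2t=C_1t$.

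Next let $D=x_{k+1}-x_0$. By (9) and (11),

$$\|(I-P)D\|\le\frac1{64\ell},\qquad G_{k+1}=\frac{\Gamma\eta}{\omega}\le\frac1{16\ell}.$$

By (5), $\|PD\|\le\|u_{k+1}\|+\|u_0\|+t\|D\|_H$. Therefore

$$(1-t)\sqrt\ell\,\|D\|_H\le\frac1{64}+\frac14+\frac1{\sqrt{32}}<\frac12.$$

Using (5) again, $\|h_{k+1}-h_0\|\le t\sqrt\ell\,\|D\|_H\le t$.

Finally, (6) gives

$$p^+=rp+\frac{h^+-(e^Tg^+)(h^+-h)}{G^+}.$$

Since $|e^Tg^+|\le1.5$, the numerator is within $4t$ of $h_0$. As $r>0$, the second inequality of (10) holds at $k+1$ with

$$\nu^+=r\nu+1/G^+. \tag{17}$$

*Step 4: two phases.* If $\nu\le0.95$, then $1-z\ge0.04$, and (10) and (14) give $r\ge1+\theta_0/200$. In all cases they give $r\ge1-O(t)$. By (17), $\nu_k$ grows geometrically from $\nu_0\ge\ell$ until it reaches $0.9$, and it never falls below $0.9$ afterwards. This first phase takes $O(\log(2/\ell))$ iterations.

When $\nu\ge0.9$ we have $z\ge0.89$, $|1-z|\le0.11$ and $q\le0.12$. Then $\Gamma\ge0.78$ by (13), and $\|\tilde w\|^2\le0.15$ by (15). Hence

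$$\frac{\|w^+\|^2}{\|w\|^2}=\frac{\|\tilde w\|^2}{\Gamma^2}\le\frac14.$$

But $4\ell\le\|w_k\|^2\le2$ for all $k<N$, so the second phase also takes $O(\log(2/\ell))$ iterations. For $C$ large enough this contradicts $N\ge C\log(2/\ell)$. ∎

Theorem 3 gives a global complexity bound for the penalty function (4).

**Corollary 4.** *Let $\rho(1-\delta)>1/2$, and take $t_0$ and $C$ from Theorem 3. In (4), let $\nabla F$ be $L_0$-Lipschitz, and let the eigenvalues of $BB^T$ lie in $[1-t_0/2,1+t_0/2]$. Let $P$ project onto the range of $B^T$. Suppose that $K\ge L:=\max\{2L_0/t_0,1/\tau\}$ and that the method restarts every $m\ge C\log(2K/L)$ iterations.*

1. *If $f\ge f_{\rm low}$, then within $m\lceil256L(f(x_0)-f_{\rm low})/(\delta\varepsilon^2)\rceil$ iterations the method reaches a point with*
$$\|(I-P)\nabla F(x)\|^2+\frac LK\|Pg(x)\|^2\le\varepsilon^2.$$
2. *If $F$ is $\mu$-strongly convex, then each cycle of $m$ iterations multiplies $f-\min f$ by at most $1-\delta\mu/(128L)$.*

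**Proof:** The two terms of (4) each contribute at most $t_0/2$ to the constant in (5), so (8) applies to every cycle. The expression in the first claim is $L\|g(x)\|_*^2$, and the claim follows by summing (8).

In the second case $\mu I+KB^TB\succeq(\mu/L)H$. Hence $\|g\|_*^2\ge2(\mu/L)(f-\min f)$, and (8) gives the stated factor. ∎

If $Bx_0=b$ and $F$ is bounded below, then $f(x_0)-\inf f\le F(x_0)-\inf F$, which is independent of $K$. With the shortest admissible cycles, the strongly convex bound is

$$O\Big(\frac L\mu\,\log\frac{2K}L\,\log\frac1\varepsilon\Big)$$

iterations for a reduction by the factor $\varepsilon$. Neither bound depends on the dimension or on the number of constraints.

The local result needs no penalty structure. For a sequence converging to $x^*$, write

$$\mathcal R=\limsup_{k\to\infty}\big(f(x_k)-f(x^*)\big)^{1/k}.$$

**Theorem 5.** *Let $\rho(1-\delta)>1/2$, and take $t_0$ and $C$ from Theorem 3. Let $f$ be twice continuously differentiable near a stationary point $x^*$. Suppose that the eigenvalues of $\nabla^2f(x^*)$ lie in*

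$$[\mu,L_0]\cup[(1-t_0/2)K,\,(1+t_0/2)K],$$

*where $0<\mu\le L_0$ and $K\ge L:=\max\{2L_0/t_0,1/\tau\}$. If the method restarts every $m\ge C\log(2K/L)$ iterations and $x_k\to x^*$, then*

$$\mathcal R\le\exp\Big(-\frac{\delta\mu}{256Lm}\Big).$$

**Proof:** Let $P$ be the spectral projector for the second interval. On a small ball about $x^*$, (5) holds with $t=t_0$, and $\nabla^2f\succeq(\mu/(2L))H$. The trial points of iteration $k$ lie within $\tau\|g_k\|$ of $x_k$, so eventually they all lie in this ball. There $\|g\|_*^2\ge(\mu/L)(f-f(x^*))$, and we apply (8) to each cycle. ∎

Theorem 5 also covers nonlinear constraints. Consider minimizers of quadratic penalty functions that tend to a regular solution satisfying the second order sufficient conditions. Their Hessians are $KJ^TJ$ plus a bounded matrix, where $J$ is the constraint Jacobian, and the small eigenvalues stay away from zero [10]. The theorem thus applies for large $K$ whenever $JJ^T$ is close to a multiple of the identity. This includes any single constraint, and the matrix constraint $X^TX=I$.

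## 3 Convergence properties without restarts

In two variables the method recovers from any direction by itself, and it tolerates undershooting.

**Theorem 6.** *Let $\rho(1-\delta)>1/4$. There are $t_1\in(0,1/4]$ and $c,C>0$, depending only on $\rho$ and $\delta$, with the following property. Let $n=2$, let $P$ have rank one, and let Assumption 1 hold with $t\le t_1$. Put $\Lambda=\tau L$. If $f$ is $\gamma$-strongly convex in the norm $\|\cdot\|_H$ on the set in Assumption 1, with $\gamma\le1$, we may instead put $\Lambda=\min\{\tau L,1/\gamma\}$. Then among any $\lceil C\log(2\Lambda K/L)\rceil$ consecutive iterations of the unrestarted method there is one with*

$$f(x_k)-f(x_{k+1})\ge\frac{c}{\Lambda^2}\,\|g_k\|_*^2. \tag{18}$$

**Proof:** We may assume that no gradient vanishes. Choose coordinates with $H=\operatorname{diag}(\ell,1)$, and write $g=(h,u)$, $e=(p,w)$ and $y=(y_1,y_2)$ with scalar entries.

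*Step 1: a bound on the direction.* Every step satisfies $\eta\|e\|_H^2\le8\Lambda$. For $\ell p^2\le w^2$ this follows from Lemma 2. Otherwise $\eta\|e\|_H^2\le2\ell\eta\|e\|^2\le2\tau\ell$. Under strong convexity, (3) also gives $\eta\|e\|_H^2\le2/\gamma$.

In the plane, (6) reads

$$G^+e^+=(h^+,u^+)+(py_2-wy_1)\,(u^+,-h^+). \tag{19}$$

By (7), $|py_2-wy_1|\le\|e\|_H\|y\|_*/\sqrt\ell\le16\Lambda/\sqrt\ell$. Moreover $\|(u,-h)\|_H=\sqrt\ell\,\|g\|_*$ and $\|g\|_H\le\|g\|_*$. Hence, for $k\ge1$,

$$G\|e\|_H\le17\Lambda\|g\|_*. \tag{20}$$

Let $\sigma>0$ be a constant, taken small in terms of $\rho$ and $\delta$. Call an index $k\ge1$ *slow* if $\|e\|_H\|g\|_*\ge17\Lambda/\sigma^2$. By Lemma 2, (18) holds at every index $k\geq1$ that is not slow. It remains to bound the length of a run of slow indices.

*Step 2: the iteration at a slow index.* By (20), $G\le\sigma^2\|g\|_*^2$. Therefore

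$$\ell\le\sigma^2,\qquad |u|\le\sigma\|g\|_*,\qquad |h|\ge\tfrac12\sqrt\ell\,\|g\|_*.$$

Since $|hp|\le1+|uw|\le2\sigma\|e\|_H\|g\|_*$, we obtain $\sqrt\ell\,|p|\le4\sigma\|e\|_H$. Thus $\|e\|_H^2\le2w^2$ and $\sqrt\ell\,|p|\le6\sigma|w|$. Together with (20), these estimates give

$$|u/h|\le\frac1{\sqrt\ell},\qquad \frac{\sqrt\ell}{\sigma^2}\le|wh|\le\frac{34\Lambda}{\sqrt\ell}. \tag{21}$$

The first trial value, multiplied by $w^2$, is $\tau w^2/\|e\|^2\ge1/(37\sigma^2)>4$. By Lemma 2 it is rejected.

Define $\omega=-y_2w$ and $\theta=\omega-1$. By (7), $\omega=\eta w^2(1+O(t))$. We use Lemma 2 to fix $t_1$ so that $\omega$ lies in a compact subinterval of $(1/2,2)$ determined by $\rho$ and $\delta$. Then there is $c_1<1$ with

$$|\theta|\le c_1,\qquad |\theta/\omega|\le c_1. \tag{22}$$

Also $|y_1|\le2\sqrt\ell/|w|$ by (7). Consequently $y_1p=O(\sigma)$, $y_1w=O(\sigma)$ and $h^+=(1+O(\sigma))h$.

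Put $U=uw$ and $v^+=G^+w^+$. The second component of (6) is $v^+=-\theta u+h^+y_1w-y_1py_2$. Hence

$$u^+w=U-\omega,\qquad v^+=-\theta u+O(\sigma)\big(|u|+\|g^+\|\big),\qquad U^+=\frac{u^+v^+}{G^+}. \tag{23}$$

*Step 3: slow indices with $U\le1/2$.* Here $u/u^+=U/(U-\omega)$ is bounded. So (23) gives

$$U^+=sU^*+O(\sigma),\qquad U^*=\frac{\theta U}{\omega-U},\qquad s=\frac{(u^+)^2}{G^+}\in(0,1].$$

The function $M(U)=U/(1-U)$ is increasing on $(-\infty,1)$ and vanishes at $0$. On $(-\infty,1/2]$ it is Lipschitz and satisfies $|M|\le1$. Direct calculation gives $U^*<1$ and $M(U^*)=(\theta/\omega)M(U)$. By (22), $|M(sU^*)|\le c_1|M(U)|$. For small $\sigma$ it follows that

$$U^+\le\tfrac12,\qquad |M(U^+)|\le c_1|M(U)|+O(\sigma).$$

After a bounded number of further iterations, $|U|\le1/10$ for the rest of the run. From then on,

$$\frac{|w^+|}{|w|}=\frac{|U^+|}{|U-\omega|}\le\frac14,$$

so $|wh|$ is at least halved at each iteration. By (21), the run ends within $O(\log(2\Lambda/\ell))$ iterations of its first index with $U\le1/2$.

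*Step 4: slow indices with $U>1/2$ and $U^+>1/2$.* Put

$$\zeta=1/U\in(0,2),\qquad \psi=\max\{\zeta-1,0\},\qquad a=|u^+/u|=|1-\omega\zeta|.$$

By (23), $u^+v^+>0$ and $|u^+|\le\|g^+\|\le G^+/|u^+|=\zeta^+|v^+|$. Substituting this into (23) gives $v^+=(-\theta+O(\sigma))u$. Hence

$$|h|\le4|u|,\qquad a\le(|\theta|+O(\sigma))\zeta^+\le(|\theta|+O(\sigma))\exp(\psi^+). \tag{24}$$

We bound $E=a\exp(2\psi-2\psi^+)$ in four cases.

- If $|\theta|\le1/20$, then $E\le(1/20+O(\sigma))\exp(2)\le1/2$.
- If $\psi=0$, then $E\le c_1+O(\sigma)$.
- If $\psi>0$ and $\theta>1/20$, then $a=\theta+\omega\psi$. Since $\omega/\theta>2$, (24) gives $\psi^+\ge2\psi-O(\sigma)$. Thus $E\le c_1+O(\sigma)$.
- If $\psi>0$ and $\theta<-1/20$, then $u$, $v^+$ and $u^+$ have the same sign. Thus $a=1-\omega\zeta\le(1-\psi)/2$, and $E\le\frac12(1-\psi)\exp(2\psi)\le\exp(1)/4$.

Since $h^+=(1+O(\sigma))h$, the quantity $|u/h|\exp(-2\psi)$ contracts by a fixed factor at each such index. By (21) and (24), it lies between $\exp(-2)/4$ and $1/\sqrt\ell$. There are therefore only $O(\log(2/\ell))$ consecutive indices of this kind. Combined with Step 3, this bounds the length of every slow run. ∎

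This sharpens the local theorem of [9] for the method studied there.

**Corollary 7.** *Let $n=2$ and $\rho(1-\delta)>1/4$. Let $f$ be twice continuously differentiable near a stationary point $x^*$, with Hessian eigenvalues $\lambda_1>0$ and $\lambda_2=\kappa\lambda_1\ge\max\{2\lambda_1/t_1,1/\tau\}$. If the unrestarted method converges to $x^*$, then*

$$\mathcal R\le\exp\Big(-\frac{c\min\{1,\tau\lambda_1\}}{\log(2\kappa)}\Big), \tag{25}$$

*where $c>0$ depends only on $\rho$ and $\delta$.*

**Proof:** Take $K=\lambda_2$ and $L=\max\{2\lambda_1/t_1,1/\tau\}$. As in the proof of Theorem 5, Assumption 1 holds for the tail of the sequence, and $f$ is strongly convex in $\|\cdot\|_H$ near $x^*$ with

$$\gamma=\frac{\lambda_1}{2L}=\min\{t_1/4,\ \tau\lambda_1/2\}.$$

The proof of Theorem 6 does not use $d_0=-g_0$, so the theorem applies to this tail. Either $\tau L=1$ or $1/\gamma=4/t_1$, and hence $\Lambda\le4/t_1$. Now combine (18) with $\|g\|_*^2\ge2\gamma(f-f(x^*))$ and the monotonicity of $f(x_k)$. ∎

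On a convex quadratic in any dimension with just the two eigenvalues $\lambda_1$ and $\lambda_2$, the iterates stay in a plane. The same argument then applies from the first iteration. In particular, if $\tau\lambda_1\ge1$, then $O(\log\kappa\,\log(1/\varepsilon))$ iterations reduce $f-\min f$ by the factor $\varepsilon$.

## 4 Examples of slow convergence

The logarithmic bounds are due to the direction (2), and not to the search alone. Apply steepest descent with (3) to $f=\frac12(\lambda_1x_1^2+\lambda_2x_2^2)$, where $\kappa$ is large and $2/(\lambda_1+\lambda_2)=\tau\rho^i$ for some integer $i\ge0$. Choose $g_0$ so that this step is between $\omega_-$ and $\omega_+$ times the exact one. The search then returns this step at every iteration, and each iteration multiplies $f$ by $((\kappa-1)/(\kappa+1))^2$.

The next theorem marks the limits of Corollary 7. Its second case is related to the linear convergence of conjugate gradients from a wrong initial direction, found for exact searches by Crowder and Wolfe [2] and Powell [11]. Kuruzov, Dorofeev and Gasnikov [6] likewise start a slow quadratic orbit, for a subspace method, by altering the function away from its minimizer.

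**Theorem 8.** *Fix $\rho$, $\delta$ and $\tau$, and let $\varphi=(1+\sqrt5)/2$. Suppose that one of the following holds.*

1. *$n=2$, and there are an integer $j$ and a number $a_*$ with $a_*/(1-a_*)=\varphi^2\rho^j$ such that $a_*$ and $1-a_*$ both lie in $(\omega_-,\omega_+)$.*
2. *$n=3$ and $\delta<3/4$.*

*Then there is $C>0$ such that, for every sufficiently large $\kappa$, some $C^\infty$ function with bounded level sets has the following properties. Near a local minimizer $x^*$ it is a quadratic whose only eigenvalues are $\lambda_1$ and $\kappa\lambda_1$, with $\tau\lambda_1\ge1$. From a suitable starting point the unrestarted method converges to $x^*$ with $\mathcal R\ge1-C/\kappa$.*

**Proof:** Put $\ell=1/\kappa$. We first construct slow orbits of (2) on $f=\frac12x^TAx$, allowing any initial direction with $g_0^Td_0=-\|g_0\|^2$. We then match them to the line search and to the standard start. Let $\omega=\eta e^TAe$ be the ratio of the step to the exact step, and let $T=\eta\|e\|^2$. The trial steps are those with $T=\tau\rho^i$, $i\ge0$.

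*Case 1.* Let $A=\operatorname{diag}(\ell,1)$, and put

$$s=h^2/u^2,\qquad Z=hp/(uw),\qquad \chi=\ell/s,\qquad \bar\omega=\omega/(1+\chi Z^2).$$

From $hp+uw=1$ and (19),

$$\frac{u^+}{u}=1-\bar\omega(1+Z),\qquad \frac{h^+}{h}=1-\bar\omega\chi Z(1+Z),$$

$$1+Z^+=\frac{(1+s^+)\,u^+/u}{u^+/u+\bar\omega(1-s\chi)Z\,h^+/h},\qquad T=\frac{\bar\omega(s+Z^2)}{s}.$$

We seek two steps, with ratios $\omega=a$ and $\omega=a'$, such that

$$Z_2/Z_0=1,\qquad s_0/s_2=1,\qquad T_1/T_0=\rho^j. \tag{26}$$

The left sides are rational functions of the unknowns $(a,a',Z_0)$ and the parameters $(s_0,\chi_0)$. At $s_0=\chi_0=0$ we have $Z^+=\omega Z/(\omega-1)$, so

$$\frac{Z_2}{Z_0}-1=\frac{a+a'-1}{(1-a)(1-a')}.$$

Put $X=a(1+Z_0)-1$. When $a+a'=1$, we find $u_1/u_0=-X$ and $u_2/u_1=1+X$. The other two equations become

$$X^2(1+X)^2=1,\qquad X^2\frac{a}{1-a}=\rho^j.$$

They are solved by $X=1/\varphi$ and $a=a_*$. No denominator vanishes at this solution. In the coordinates $(a+a',X,a)$ the Jacobian of (26) is triangular with nonzero diagonal.

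By the implicit function theorem, (26) has a solution with $a,a'\in(\omega_-,\omega_+)$ for all small $(s_0,\chi_0)$. Fix a small $s_0>0$ and take $\chi_0=\ell/s_0$. Repeating the two steps gives an orbit on which $s$, $Z$ and $T$ have period two. Moreover $f(x_{k+2})/f(x_k)=(h_2/h_0)^2=1-O(\ell)$, and $T_0$ stays bounded as $\ell\to0$.

*Case 2.* Choose $\omega\in(\omega_-,\omega_+)$ with $\omega>1/2$, and put $\theta=\omega-1$. Let $A=\operatorname{diag}(\ell,\ell,1)$, and identify the first two coordinates with $\mathbb C$. We seek an orbit with constant step $\alpha$ and

$$g_k=\big(\xi^k\sqrt{1-V},\ (-r)^k\sqrt V\big),\qquad d_k=\alpha^{-1}A^{-1}y_k.$$

Here $b=\alpha\ell$, $r^2=1-\Delta b$, $|\xi|=r$ and $|1-\xi|^2=b$. Such a $\xi$ exists when $\Delta$ is bounded and $b$ is small. Put $\beta=r^2+\theta b$.

A component with eigenvalue $\lambda$ and multiplier $X$ satisfies $d_{k+1}=-g_{k+1}+\beta d_k-\theta y_k$ exactly when

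$$(X-\beta)(X-1)+\alpha\lambda(\omega X-\theta)=0.$$

For $(\lambda,X)=(\ell,\xi)$ this holds by construction. For $(\lambda,X)=(1,-r)$ it is the first equation below. The other two equations say that $\beta$ and $\theta$ are the coefficients prescribed by (2):

$$\begin{aligned}
\alpha(\omega r+\theta)&=(r+\beta)(1+r),\\
\beta&=\tfrac12(1-V)\,b\,(1-\Delta)+Vr(1+r),\\
\theta&=\tfrac12(1-V)(1-\Delta)+Vr(1+r)/\alpha.
\end{aligned}$$

At $b=0$ the solution is $\alpha=4/(2\theta+1)$, $V=1/2$ and $\Delta=2-2\theta>0$. The Jacobian in $(\alpha,V,\Delta)$ is triangular with nonzero diagonal. Hence solutions exist for all small $b$, and $\ell=b/\alpha$ takes all small positive values.

Each iteration multiplies $(g_k,d_k)$ by $r$ times a fixed isometry. Thus (2) holds for all $k$, and so does $g_k^Td_k=-\|g_k\|^2$. The step ratio is $\omega$, the number $T$ is constant with $T\ell\to1/2$, and $f(x_k)=r^{2k}f(x_0)$ with $r^2=1-O(\ell)$.

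*The line search.* In both cases, multiply $A$ by $\lambda_2=T_0/(\tau\rho^i)$, where $i$ is the least integer with $T_0\ell\rho^{-i}\ge1$. This divides each $T_k$ by $\lambda_2$ and gives $\tau\lambda_1\ge1$. For large $\kappa$, every $T_k$ is now $\tau$ times a nonnegative power of $\rho$. Each step ratio lies in $(\rho\omega_+,\omega_+)$, so each step is the one that (3) selects. The orbit converges to $x^*=0$.

*The standard start.* Renumber the orbit so that it begins at $(x_1,d_1)$, and let $v=d_1+g_1$, which is orthogonal to $g_1$. If $v=0$, no change is needed. Otherwise, for real $\lambda$, put

$$g_0=\|g_1\|^2\frac{\lambda g_1-v}{\|\lambda g_1-v\|^2},\qquad x_0=x_1+\tau g_0.$$

With $d_0=-g_0$, formula (2) yields $d_1$. The later iterates and trial points, together with $0$, form a countable closed set. Choose $\lambda$ so that $x_0$ is outside this set.

Add to $f$ a smooth function supported in a small ball about $x_0$ that misses this set. Choose it so that the gradient at $x_0$ is $g_0$, and so that $f(x_0)$ is large enough for the first trial step $\alpha_0=\tau$ to be accepted. The method started at $x_0$ then follows the slow orbit. ∎

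For $\rho=\varphi^{-2}$, the first case holds with $j=1$ and $a_*=1/2$ whenever $\delta<3/4$ and $\rho(1-\delta)<1/4$. So the constant $1/4$ in Corollary 7 cannot be lowered.

The experiments in [9] use $\rho=0.12$ and $\delta=10^{-3}$. These values satisfy the first case with $j=0$ and $a_*\approx0.724$, so no worst-case bound of the form (25) holds for them. By contrast, $\rho=0.6$ and $\delta=10^{-3}$ satisfy the hypotheses on $\rho$ and $\delta$ in both Section 2 and Section 3.

## 5 Conclusions

If $\rho(1-\delta)>1/2$, the restarted MPRP method with the standard Armijo search pays only a logarithmic factor for one sufficiently tight cluster of large eigenvalues. This holds in every dimension and for non-convex objectives. In two variables no restart is needed when $\rho(1-\delta)>1/4$, and this constant is best possible. In three variables the local bound fails without restarts.

We have not optimized the admissible cluster width $t_0$. We do not know whether the constant $1/2$ is necessary for the restarted method, or whether a logarithmic bound holds for wide clusters or for several clusters.

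## References

[1] O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.*, 48 (1986) 499–523.

[2] H. Crowder and P. Wolfe, Linear convergence of the conjugate gradient method, *IBM J. Res. Dev.*, 16 (1972) 431–433.

[3] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[4] S. Karimi and S. Vavasis, Nonlinear conjugate gradient for smooth convex functions, arXiv:2111.11613.

[5] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, Big-step-little-step: efficient gradient methods for objectives with multiple scales, *Proc. Conference on Learning Theory*, 2022.

[6] I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

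[7] M. L. Lenard, Convergence conditions for restarted conjugate gradient methods with inaccurate line searches, *Math. Program.*, 10 (1976) 32–51.

[8] D. Li and B. Tian, $n$-step quadratic convergence of the MPRP method with a restart strategy, *J. Comput. Appl. Math.*, 235 (2011) 4978–4990.

[9] L. Li and W. Zhou, On the convergence properties of the modified Polak–Ribière–Polyak method with the standard Armijo line search, *ANZIAM J.*, 55 (2014) E79–E89.

[10] D. G. Luenberger, Convergence rate of a penalty-function scheme, *J. Optim. Theory Appl.*, 7 (1971) 39–51.

[11] M. J. D. Powell, Some convergence properties of the conjugate gradient method, *Math. Program.*, 11 (1976) 42–49.

[12] L. Zhang, W. Zhou and D. Li, A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence, *IMA J. Numer. Anal.*, 26 (2006) 629–640.
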